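\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\BNE}{\mathrm{BNE}}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ws}{W^\star}

\begin{document}
\title{Disclosing Price Statistics in the First-Price Auction with Strategic Uncertainty: Sharp Revenue Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auctioneer who keeps the record of past prices decides which of its statistics the bidders see. We study this choice in a first-price auction whose bidders know only the range of bids and the disclosed statistics, and choose deterministic bids that minimize maximal loss. Values are i.i.d., atomless, and have support $[0,1]$. The auctioneer knows their distribution and selects the equilibrium. For any number $n$ of bidders, countably many truthful statistics give her at least half of the Bayes-Nash information rent, and no larger share can be guaranteed. When the density $f$ is continuous and positive near 1, we solve her problem asymptotically. The smallest gap between maximal surplus and revenue under public disclosure is $(e^{-1}+e^{-1/e}+o(1))\sqrt{\log n}/(nf(1))^{3/2}$, against $(1+o(1))/(nf(1))$ under full disclosure. Bidder-specific disclosure divides the constant by $\sqrt2$. The best single statistic leaves a gap of order $(\log n/n)^{3/2}$. A single monotone statistic, such as the average price, leaves a gap of order at least $1/n$.
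\end{abstract}

\section{Introduction}

This paper asks how much revenue an auctioneer can raise by choosing which statistics of past prices to publish. In many first-price auctions, the platform holds the record of transactions and the bidders see a summary. \citet{K} models such markets with \emph{moment equilibrium}. His bidders know the range of bids and the expected winning bid. They regard every distribution with these features as possible and minimize the maximal loss relative to a best response. In equilibrium, their bids reproduce the statistics. He takes the statistics as given and, in his conclusion, asks which ones an auctioneer would want to reveal.

We let the auctioneer publish the expectations of any functions of the price. Her reports must be correct in equilibrium, and she cannot change the auction rules. Values are independent draws from an atomless distribution with support $[0,1]$, and bids are deterministic. As is usual in design problems, the auctioneer knows the value distribution and selects the equilibrium. We evaluate a policy by its \emph{shortfall}, the expected highest value minus the expected revenue. Full disclosure leads to the Bayes-Nash equilibrium (BNE), whose shortfall is the bidders' information rent.

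The first result is a sharp guarantee for every number of bidders (Theorem~\ref{th:half}). A countable list of statistics supports an efficient equilibrium in which each type earns exactly half of her best-response payoff, and at most half of her BNE payoff. No factor below one half works for all value distributions. With two bidders and uniform values, revenue is $0.569$. It is $0.333$ under full disclosure and $0.417$ in the optimal auction of \citet{M}.

The main result solves the auctioneer's problem in large auctions (Theorem~\ref{th:large}). Suppose the density $f$ is continuous and positive near the highest value, and let $N=nf(1)$, where $n$ is the number of bidders. The BNE shortfall is asymptotic to $1/N$. The smallest shortfall over all public policies and all their equilibria is asymptotic to
\[
\bigl(e^{-1}+e^{-1/e}\bigr)\frac{\sqrt{\log n}}{N^{3/2}}.
\]
Finitely many statistics and an efficient equilibrium attain this expression asymptotically. The auctioneer therefore captures a share of the information rent that tends to one. If she can show different statistics to different bidders, the constant falls by a factor of exactly $\sqrt2$.

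Finally, under the same condition on the density, one statistic does almost as well (Theorem~\ref{th:one}). The best single statistic leaves a shortfall of order $(\log n/n)^{3/2}$, and we construct a continuous one that attains this order. Such a statistic cannot be monotone. The average price, a truncated average, or the frequency of prices above a threshold each leave a shortfall of order at least $1/n$.

\subsection{Related Literature}

The model is that of \citet{K}. It builds on the criterion of \citet{S} and its application to bidding by \citet{KS}. We use Kasberger's distinction between the loss from bidding too high and the loss from bidding too low. A square-root bid that he derives for two bidders and a known mean also reappears, here as a bound that holds for every belief set. Beliefs described by expectations of random variables go back to \citet{L}, and \citet{BCMM} study self-confirming equilibria with ambiguity-averse players.

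The idea of treating feedback about past play as a design instrument is not ours. \citet{E} compares the self-confirming equilibria of first-price auctions under different feedback rules. The closest paper is \citet{J}. He shows that coarse feedback raises more revenue than the optimal auction when it pools several auction formats and bidders form analogy-based expectations. We keep a single format with symmetric bidders, and the bidders always consider the true price distribution possible. \citet{KP} design feedback for maxmin players, with applications to public goods and oligopoly. \citet{G} lets a designer disclose moments of a correlation device in finite games. \citet{BR} show that a mechanism designer can gain by creating ambiguity. Our contribution is to bound sharply what such an instrument can achieve in the first-price auction with minimax-loss bidders.

\citet{BBM} characterize the revenue of the first-price auction across Bayesian information structures. A Bayesian bidder who knows her value can always secure the payoff from best responding to opponents who bid their values. This leaves a shortfall of order at least $1/n$, and it caps revenue at $1/2$ with two uniform bidders. Our policies pass both bounds, because a minimax-loss bidder gives up secure payoff to avoid a large loss.

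\section{The Model}

The auctioneer chooses functions of the price and publishes their means. Each bidder collects the price distributions that fit these means and bids so that her worst loss is as small as possible. The published means are those generated by the resulting bids.

\subsection{Basics}

One good is sold to $n\ge2$ risk-neutral bidders in a first-price auction with uniform tie-breaking and no reserve price. Private values are independent draws from a distribution function $F$ that is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. We write $Q=F^{n-1}$ and $\alpha=(n-1)/n$, and we denote the highest value by $v_{(1)}$. A strategy is a Borel function $\beta_i:[0,1]\to\mathbb R_+$. The \emph{price} is the highest bid, and the \emph{margin} of type $v$ is $v-\beta_i(v)$.

As in the aggregate model of \citet{K}, a bidder interprets a price distribution $W$ as the distribution of the highest of $n$ i.i.d.\ bids. Let $H_W(b)$ be the probability that $b$ wins against $n-1$ independent draws from $W^{1/n}$. This function is nondecreasing, is positive wherever $W$ is, and satisfies
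\[
W(b-)^\alpha\le H_W(b)\le W(b)^\alpha .
\]
The best-response payoff of type $v$ and the loss of bid $b$ are
\begin{align*}
V_W(v)&=\sup_{x\ge0}\,(v-x)H_W(x)=\sup_{0\le x\le v}(v-x)W(x)^\alpha,\\
\lambda(b,W|v)&=V_W(v)-(v-b)H_W(b).
\end{align*}

\subsection{Disclosure Policies and Beliefs}

A \emph{statistic} is a Borel function $\varphi:\mathbb R_+\to\mathbb R$ that is bounded from below. A \emph{policy} gives each bidder $i$ a finite or countable list $\Phi_i$ of statistics. It is \emph{public} if all lists coincide.

Suppose the true price distribution is $\Ws$, the bids range over $[l,u]$, and the statistics have finite means under $\Ws$. Bidder $i$'s belief set is
\[
\mathcal W_i=\Bigl\{W\text{ on }[l,u]:\ \int\varphi\,dW=\int\varphi\,d\Ws\text{ for all }\varphi\in\Phi_i\Bigr\}.
\]
We call its elements \emph{consistent}. Bidders do not know $F$, and they infer nothing from the choice of the policy.

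\subsection{Moment Equilibrium}

\begin{definition}
The profile $(\beta_1,\dots,\beta_n)$ is a \emph{moment equilibrium} under a policy if
\begin{enumerate}
\item the belief sets are formed from the distribution $\Ws$ of $\max_i\beta_i(v_i)$ and from $l=\inf_{i,v}\beta_i(v)$ and $u=\sup_{i,v}\beta_i(v)$;
\item for all $i$ and $v$, the bid $\beta_i(v)$ minimizes $\sup_{W\in\mathcal W_i}\lambda(b,W|v)$ over $b\ge0$.
\end{enumerate}
It is \emph{separating} if all bidders use the same strictly increasing strategy.
\end{definition}

With symmetric strategies and the single statistic $\varphi(x)=x$, this is Kasberger's aggregate moment equilibrium. The list of all powers $x^k$ identifies $\Ws$, and the symmetric BNE is then a moment equilibrium.

The shortfall of an equilibrium is $\Delta=\E[v_{(1)}-\max_i\beta_i(v_i)]$. For the BNE it equals
\[
\Delta^\BNE=n\int_0^1\int_0^vQ(x)\,dx\,dF(v).
\]
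Let $\Delta^\pub$ be the infimum of $\Delta$ over public policies and their equilibria. Let $\Delta^\all$ be the infimum over all policies and their equilibria. Both infima include asymmetric and non-monotone equilibria.

\section{Disclosure with Any Number of Bidders}

We first derive restrictions on bids that no policy can avoid, and a sufficient condition for a bidding function to be implementable. Together they give the sharp guarantee.

\subsection{Optimal Bids}

Fix an equilibrium and a bidder. Let $\bar H$ and $\bar V$ be the pointwise suprema of $H_W$ and $V_W$ over her belief set. Let $R(v)$ be the minimax loss of type $v$.

\begin{proposition}\label{pr:bounds}
Let $b$ be any minimax bid of a type $v>0$.
\begin{enumerate}
\item[(i)] $\bar V(v)\ge\max_{0\le x\le v}(v-x)Q(x)>0$, $b<v$, and $R(v)\le v\bar V(v)/(v+\bar V(v))$.
\item[(ii)] $\bar V(v)-R(v)\le(v-b)\bar H(b)$.
\item[(iii)] $R(v)\le\bar V(w)\bigl(1-\sqrt{w-v}\bigr)$ for every type $w>v$.
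\item[(iv)] If $z>v$ and $R(z)>R(v)$, then $R(z)\le z-b$, and
\[
R(z)\le\bar V(w)\,\frac{z-b}{w-b}\qquad\text{for every type }w\ge z.
\]
\end{enumerate}
\end{proposition}

Parts (i) and (ii) bound the margin from below by $\bar V(v)^2/(v+\bar V(v))$. Hence $\Delta^\all>0$ for every $n$ and $F$. Parts (iii) and (iv) link different types, because all types of a bidder hear the same report. Part (iv) says that a type whose loss is below that of a higher type must bid well below the higher type's value.

The proof uses only that the belief set contains $\Ws$. The lower bounds in Theorems~\ref{th:half} and~\ref{th:large} therefore also cover reports of quantiles, variances, inequalities, or any other true statement about the price distribution.

For the converse, fix a function $\beta$ with $0\le\beta(v)\le v$ and a target loss $R:[0,1]\to\mathbb R_+$. Call a distribution $W$ \emph{admissible} if
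\begin{equation}\label{eq:adm}
V_W(v)-(v-\beta(v))\,W(\beta(v)-)^\alpha\le R(v)\qquad\text{for all }v.
\end{equation}
Under an admissible distribution, following $\beta$ loses at most $R$, even if all ties are lost.

\begin{proposition}\label{pr:impl}
Let $\Ws,W_1,W_2,\dots$ be admissible distributions on $[0,u]$. Suppose $\Ws$ is atomless, each $W_k$ has finite support, and each $W_k$ has an atom $x_k$ that is not an atom of any other $W_j$. Suppose also that
\begin{equation}\label{eq:deter}
\sup_{W\in\{\Ws,W_1,W_2,\dots\}}\lambda(b,W|v)\ge R(v)\qquad\text{for all $v$ and all }b\ne\beta(v).
\end{equation}
Then there is a countable list of statistics such that $\beta$ is a minimax strategy for a bidder who knows their means under $\Ws$ and the range $[0,u]$. The minimax bid of type $v$ is unique if \eqref{eq:deter} is strict for all $b\ne\beta(v)$.

A finite list suffices if the atoms other than the $x_k$ lie in a finite set and all distributions on $[0,u]$ in a sup-norm neighborhood of $\Ws$ are admissible.
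\end{proposition}

We call the $W_k$ \emph{decoys} and the $x_k$ their \emph{labels}. The statistics tell the bidder that the price distribution is some mixture of the truth and the decoys, without giving the weights. They do so by treating the countably many atoms of the decoys differently from all other prices, so they are discontinuous. Section~\ref{sec:one} does without this device.

\subsection{Half of the Information Rent}

\begin{theorem}\label{th:half}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For every $F$, there is a public policy with countably many statistics and a separating equilibrium in which every type has a unique minimax bid. Every type earns exactly half of her best-response payoff against the equilibrium bids, and at most half of her BNE payoff. Hence $\Delta^\pub\le\frac12\Delta^\BNE$.
\item[(b)] For every $\theta<\frac12$, there is an $F$ with $\Delta^\all>\theta\,\Delta^\BNE$.
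\end{enumerate}
\end{theorem}

The policy in part (a) leaves open that all competing bids have been lifted to some unknown floor. If the floor lies just above a bidder's bid, she wins nothing, although a slightly higher bid would have earned her equilibrium payoff $U(v)$. If there is no floor, she has bid too high and loses $V_{\Ws}(v)-U(v)$. The minimax bid equates the two losses, which gives
\begin{equation}\label{eq:half}
U(v)=\frac12\max_{0\le w\le v}\bigl\{U(w)+(v-w)Q(w)\bigr\},\qquad \beta(v)=v-\frac{U(v)}{Q(v)}.
\end{equation}
The right-hand side of the first equation is a contraction, so $U$ can be computed by iteration.

Part (b) uses value distributions under which serious competitors are rare. No true report can then exclude that a bid near zero wins. A bidder who keeps this possibility in mind does not bid much more than half of her value.

\begin{example}
Let $n=2$ and $F(v)=v$. The function $U(v)=kv^2$ with $k\le\frac12$ solves \eqref{eq:half} if $8k(1-k)=1$. Hence
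\[
\beta(v)=\frac{2+\sqrt2}{4}\,v\approx0.854\,v .
\]
Revenue is $0.569$, out of a surplus of $0.667$. It is $0.333$ in the BNE, $0.37$ when the average price is disclosed \citep[Example 1]{K}, and $0.417$ in Myerson's optimal auction.
\end{example}

\section{Optimal Disclosure in Large Auctions}

For a fixed value distribution and many bidders, the auctioneer can do much better than one half. The remaining results use the following assumption.

\begin{assumption}\label{as:top}
The distribution $F$ does not depend on $n$. On some interval $[1-\eta_0,1]$ with $\eta_0>0$, it has a continuous and positive density $f$.
\end{assumption}

Let $N=nf(1)$, and call $t=N(1-v)$ the \emph{depth} of type $v$. The depth of the highest value is asymptotically exponential with mean one, and $\Delta^\BNE\sim1/N$. Define
\[
\delta_n=\frac{\sqrt{\log n}}{N^{3/2}},\qquad
\kappa=\int_0^\infty e^{-t}\max\{e^{-1},t\}\,dt=e^{-1}+e^{-1/e}\approx1.06 .
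\]

\begin{theorem}\label{th:large}
Under Assumption~\ref{as:top},
\[
\lim_{n\to\infty}\frac{\Delta^\pub}{\delta_n}=\kappa
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\Delta^\all}{\delta_n}=\frac{\kappa}{\sqrt2}.
\]
Both limits are attained along sequences of policies with finitely many statistics. In the corresponding equilibria, each bidder has a unique minimax bid at all but one value. In the public case, the equilibria are separating.
\end{theorem}

We explain the lower bound first. Nobody bids above value, so the highest types could earn about $1/(eN)$ or more by best responding. If their margins are much smaller, their minimax loss is at least about $1/(eN)$. By Proposition~\ref{pr:bounds}(iv), a lower type must either have at least the same minimax loss or \emph{drop out}, that is, bid at least roughly $n^{-1/2}$ below the top.

Suppose a type of depth $T$ does not drop out. By part (iii), the highest types then consider best-response payoffs possible that exceed their minimax loss by a factor of about $1+\sqrt{T/N}$. By part (ii), their margins must cover the difference. This forces a margin of about
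\[
\frac{\max\{e^{-1},t\}}{N}\sqrt{\frac TN}
\]
at depth $t$, which explains $\kappa$. The auctioneer thus wants $T$ to be small. However, all bidders drop out with probability $e^{-T}$, and the price then falls by roughly $n^{-1/2}$. The best compromise is $T\approx\log n$.

With bidder-specific disclosure, the auctioneer can give a small group a very deep cutoff. This group keeps the price within roughly $1/n$ of the top when the others drop out. The others then need only $T\approx\frac12\log n$, which explains the factor $\sqrt2$.

The optimal policies make these bounds tight. Types below a cutoff bid $1-\sqrt{1-v}$, which is the formula in Proposition 3 of \citet{K} for the range $[0,1]$. Types above the cutoff bid almost their values. They all fear a small chance that the good could have been won at a price of zero. The decoys make this chance slightly larger when the remaining prices are slightly lower. Shading a high bid then increases the worst-case loss from overpaying.

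\section{A Single Statistic}\label{sec:one}

The policies above use many statistics, and these are discontinuous. We now allow only one statistic per bidder, as in the original model.

\begin{theorem}\label{th:one}
Under Assumption~\ref{as:top}, there are constants $C_1,C_2,C_3>0$, depending only on $F$, such that the following holds for all large $n$.
\begin{enumerate}
\item[(a)] There is a public policy with one continuous statistic and a separating equilibrium with $\Delta\le C_1(\log n/n)^{3/2}$.
\item[(b)] If each bidder sees one statistic, every equilibrium has $\Delta\ge C_2(\log n/n)^{3/2}$.
\item[(c)] If each bidder sees one monotone statistic, every equilibrium has $\Delta\ge C_3/n$.
\end{enumerate}
\end{theorem}

The restriction to one statistic thus costs a factor of order $\log n$, and the auctioneer still captures almost all of the information rent. Up to sign, the statistic in part (a) is a score that penalizes low prices heavily. It peaks just below the range in which prices usually fall, and it declines slightly over that range.

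Part (c) shows that some decline is needed. With one monotone statistic, a lower bid always reduces the worst-case loss from overpaying. Only the fear of losing the auction can then hold bids up, and this fear is worth at most the margin.

\section{Conclusion}

The choice of summary statistics is a strong instrument against bidders who minimize maximal loss. It secures at least half of the information rent for every number of bidders. Under Assumption~\ref{as:top}, it secures almost all of the rent in large auctions, and one statistic is enough for this. Every report is true, and under the public policies the allocation is efficient. Neither an audit of the reports nor a test of efficiency would therefore reveal the transfer.

Several questions remain. We have not found the optimal policy for a given finite $n$ and a given $F$, and the asymptotic results say little about small auctions. The policies depend on $F$, and they may have other equilibria. It would also be useful to know how much of the auctioneer's advantage survives when bidders can hedge by randomizing their bids.

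\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{pr:bounds}}

The maximal loss of bid $b$ for type $v$ is the supremum of the terms
\begin{equation}\label{eq:term}
(v-x)H_W(x)-(v-b)H_W(b)
\end{equation}
over consistent $W$ and $x\ge0$. Let $b\le v$. A term is at most $(v-x)\bar H(x)$ if $b<x\le v$, at most zero if $x>v$, and at most $(b-x)\bar H(x)$ if $x\le b$. Moreover, $\bar H(x)\le\bar V(w)/(w-x)$ for $x<w$. Hence, for $b\le v\le w$ and $b<w$,
\begin{equation}\label{eq:two}
\text{the term \eqref{eq:term} is at most }
\begin{cases}
\min\bigl\{v-b,\ \bar V(w)\frac{v-b}{w-b}\bigr\}&\text{if }x>b,\\[2pt]
\bar V(w)\frac bw&\text{if }x\le b.
\end{cases}
\end{equation}

(i) Suppose $\bar V(v)>0$. Using \eqref{eq:two} with $w=v$ and the bid $v^2/(v+\bar V(v))$ gives $R(v)\le v\bar V(v)/(v+\bar V(v))<\bar V(v)$. A bid of at least $v$ has maximal loss at least $\bar V(v)$. So all minimax bids are below $v$.

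Suppose $\bar V(v)=0$. Then $R(v)=0$, and a minimax bid $b>v$ must satisfy $H_{\Ws}(b)=0$, that is, $\Ws(b)=0$. The price lies in $\{b:\Ws(b)=0\}$ with probability zero.

These arguments apply to every bidder, so the price is almost surely at most the winner's value. Thus $\Ws\ge F^n$, and $\bar V(v)\ge V_{\Ws}(v)\ge\max_x(v-x)Q(x)>0$ for all $v>0$.

(ii) Every consistent $W$ satisfies $V_W(v)\le R(v)+(v-b)H_W(b)$. Take the supremum over $W$.

(iii) Use \eqref{eq:two} with the bid $w-\sqrt{w(w-v)}\in[0,v]$. Both fractions in \eqref{eq:two} equal $1-\sqrt{(w-v)/w}\le1-\sqrt{w-v}$.

(iv) The maximal loss of $b$ for type $z$ is at least $R(z)$. The terms \eqref{eq:term} with $x\le b$ are nonincreasing in the value. For type $z$ they are therefore at most $R(v)<R(z)$. So the terms with $x>b$ have supremum at least $R(z)$. Now apply the first line of \eqref{eq:two} to type $z$. \qed

\subsection{Proof of Proposition~\ref{pr:impl}}

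\begin{lemma}\label{le:mix}
Every mixture of admissible distributions is admissible.
\end{lemma}
\begin{proof}
Condition \eqref{eq:adm} says that $W(x)\le\Psi(W(\beta(v)-))$ for all $x<v$, where
\[
\Psi(r)=\left(\frac{R(v)+(v-\beta(v))r^\alpha}{v-x}\right)^{1/\alpha}.
\]
The derivative of $\Psi$ is a nonnegative multiple of $(R(v)r^{-\alpha}+v-\beta(v))^{(1-\alpha)/\alpha}$, which is nonincreasing in $r$. So $\Psi$ is concave, and Jensen's inequality applies.
\end{proof}

Let $X$ be the set of labels, $Y$ the set of the other atoms of the decoys, and $Z$ the complement of $X\cup Y$. Write $W\{x\}$ for the mass at $x$. Use the statistics
\[
\varphi_y=\sum_k\frac{W_k\{y\}}{W_k\{x_k\}}\mathbf 1_{\{x_k\}}-\mathbf 1_{\{y\}}
\qquad\text{and}\qquad
\psi_r=\mathbf 1_Z\cdot\bigl(\mathbf 1_{[0,r]}-\Ws(r)\bigr)
\]
for $y\in Y$ and rational $r\ge0$. All have mean zero under $\Ws$, because $\Ws$ is atomless. They also have mean zero under each $W_k$.

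Conversely, let $W$ be consistent, and put $\theta_k=W\{x_k\}/W_k\{x_k\}$. The statistics $\varphi_y$ imply that the restriction of $W$ to $X\cup Y$ is $\sum_k\theta_kW_k$. The statistics $\psi_r$ imply that its restriction to $Z$ is a multiple of $\Ws$. So $W$ is admissible by Lemma~\ref{le:mix}. The maximal loss of $\beta(v)$ is therefore at most $R(v)$. By \eqref{eq:deter}, every other bid has maximal loss at least $R(v)$, and strictly more if \eqref{eq:deter} is strict.

For the last claim, keep $\psi_r$ only for the quantiles of $\Ws$ of orders $1/J,\dots,(J-1)/J$. The restriction of a consistent $W$ to $Z$ is then a multiple of a distribution within $1/J$ of $\Ws$ in the sup norm. That distribution is admissible when $J$ is large. \qed

\subsection{Proof of Theorem~\ref{th:half}}

\paragraph{The bidding function.}
Consider the functions $U$ on $[0,1]$ with $U(0)=0$ and
\begin{equation}\label{eq:slope}
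0\le U(v')-U(v)\le\frac12\int_v^{v'}Q(x)\,dx\qquad\text{for }v<v'.
\end{equation}
They form a nonempty closed subset of $C[0,1]$. For such a $U$, let $G(v)=\max_{w\le v}\{U(w)+(v-w)Q(w)\}$. Then $G(0)=0$ and $G$ is nondecreasing.

Let $v<v'$, and let $w$ attain $G(v')$. If $w\le v$, then $G(v')-G(v)\le(v'-v)Q(w)\le\int_v^{v'}Q$. If $w>v$, then $G(v')\le U(v)+\frac12\int_v^wQ+\int_w^{v'}Q\le G(v)+\int_v^{v'}Q$. So $U\mapsto G/2$ maps the set into itself. It is a contraction with modulus $1/2$. Let $U$ be its fixed point.

Define $\beta$ by \eqref{eq:half}, with $\beta(0)=0$. By \eqref{eq:slope}, $0\le U(v)/Q(v)\le v/2$, and $U(v')/Q(v')\le U(v)/Q(v)+(v'-v)/2$ for $0<v<v'$. So $\beta$ is continuous and strictly increasing. Let $u=\beta(1)$, and let $\Ws$ be the induced price distribution. It is atomless, and $\Ws(\beta(w))^\alpha=Q(w)$.

\paragraph{Higher bids.}
Set $R=U$. Against $\Ws$, the bid $\beta(w)$ gives type $v$ the payoff
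\[
\pi(w,v)=U(w)+(v-w)Q(w).
\]
For $w>v$, \eqref{eq:slope} gives $\pi(w,v)\le U(v)-\frac12(w-v)Q(w)<U(v)$. Bids above $u$ earn less than the bid $u$. Hence every bid above $\beta(v)$ earns less than $U(v)$, and $V_{\Ws}(v)=2U(v)$. It follows that $\Ws$ is admissible and that $\lambda(b,\Ws|v)>U(v)$ for all $b>\beta(v)$.

\paragraph{Lower bids.}
For $(w,\theta)\in(0,1)^2$, choose a grid $w=w_0<\dots<w_J=1$ with $Q(w_j)>\theta Q(w_{j+1})$. Define a decoy $W$ by
\[
W(x)^\alpha=
\begin{cases}
0&\text{if }x<\beta(w),\\
\theta Q(w_j)&\text{if }\beta(w_j)\le x<\beta(w_{j+1}),\\
1&\text{if }x\ge u.
\end{cases}
\]
We use a dense sequence of pairs $(w,\theta)$. We choose the pairs and grids one after another so that any two grids have only the point 1 in common. The atoms $\beta(w)$ then serve as labels.

Each decoy is admissible. Note that $W\le\Ws$. If $v\le w$, then $W$ has no mass below $\beta(v)$, so $V_W(v)\le U(v)$. If $v>w$, then $V_W(v)\le\max\{2\theta,1\}U(v)$ and $W(\beta(v)-)^\alpha\ge\theta^2Q(v)$. Condition \eqref{eq:adm} follows from $2\theta-\theta^2\le1$.

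Let $b<\beta(v)$. For $w$ slightly below $v$, we have $\beta(w)>b$ and, by \eqref{eq:slope},
\[
\pi(w,v)\ge U(v)+(v-w)\bigl(Q(w)-\tfrac12Q(v)\bigr)>U(v).
\]
So some decoy satisfies $\beta(w)>b$ and $\theta\pi(w,v)>U(v)$. Under this decoy, $b$ never wins and its loss exceeds $U(v)$.

Proposition~\ref{pr:impl} now gives the policy. The BNE payoff of type $v$ is $\int_0^vQ$, so \eqref{eq:slope} completes part (a).

\paragraph{Sharpness.}
Let $F$ be uniform on $[0,\varepsilon^2]$ with probability $1-\varepsilon$ and uniform on $[0,1]$ otherwise. By Proposition~\ref{pr:bounds}(i), $\bar V(v)\ge v-n\varepsilon$; for $v>\varepsilon^2$, take $x=\varepsilon^2$. The same part gives $R(v)\le v/2$, since $\bar V(v)\le v$. By parts (i) and (ii), every equilibrium bid of a type $v>0$ is at most $v/2+\min\{v/2,n\varepsilon\}$.

The highest value exceeds $\varepsilon^2$ with probability at most $n\varepsilon$, and $\E v_{(1)}\ge\varepsilon/2$. Therefore
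\[
\Delta\ge\tfrac12\E v_{(1)}-(1+n^2)\varepsilon^2\ge\bigl(\tfrac12-2(1+n^2)\varepsilon\bigr)\E v_{(1)} .
\]
As $\Delta^\BNE\le\E v_{(1)}$, part (b) follows for small $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{th:large}: Lower Bounds}

From now on, limits are taken as $n\to\infty$ with $\varepsilon$ and $F$ fixed. They are uniform over policies and equilibria. By Assumption~\ref{as:top}, uniformly over depths $t$ up to any fixed multiple of $\log n$,
\begin{equation}\label{eq:depth}
Q(1-t/N)=e^{-(1+o(1))t}\qquad\text{and}\qquad nf(1-t/N)=(1+o(1))N.
\end{equation}

Fix $\varepsilon\in(0,1/20]$. Let $s_i(v)=v-\beta_i(v)$ and
\[
D_i=n\int\min\{s_i(v),\varepsilon/N\}\,Q(v-\varepsilon/N)\,dF(v).
\]
Bids are below values. So if $v_i$ exceeds all other values by $\varepsilon/N$, it exceeds the price by at least $\min\{s_i(v_i),\varepsilon/N\}$. These events are disjoint across bidders, and hence
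\begin{equation}\label{eq:avg}
\Delta\ge\frac1n\sum_iD_i .
\end{equation}
We fix a bidder and drop the index. By \eqref{eq:depth},
\begin{equation}\label{eq:D}
D\ge(1-o(1))\int_0^{\log n}e^{-(1+o(1))(t+\varepsilon)}\min\{s(1-t/N),\varepsilon/N\}\,dt .
\end{equation}

Let $\delta$ satisfy $n^{-3/2}\le\delta\le n^{-3/2}(\log n)^2$. Put $C=2/\varepsilon$ and
\[
d=\frac{\varepsilon}{3CN^2\delta}=n^{-1/2+o(1)} .
\]
A type \emph{drops out} if it is zero or all of its minimax bids are at most $1-d$. Otherwise it is \emph{active}.

\begin{lemma}\label{le:active}
Let $n$ be large and $D\le\delta$. There is a type $w$ of depth at most $\varepsilon$ with the following properties, where $A=\bar V(w)$.
\begin{enumerate}
\item[(a)] $A\ge(e^{-1-\varepsilon}-o(1))/N$ and $R(w)\ge A-C\delta\ge1/(3N)$.
\item[(b)] Every active type $z$ of depth at least $3\varepsilon$ satisfies $R(z)\ge R(w)$. Every active type $z'<z$ then satisfies $R(z')\ge R(z)$.
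\item[(c)] For $0\le t\le(\frac12-\varepsilon)\log n$, some active type with depth in $[t,t+1]$ has a margin below $\varepsilon/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:D} and $\delta=o(1/N)$, there are types $w$ and $w'$ with depths in $[0,\varepsilon]$ and $[2\varepsilon,3\varepsilon]$, respectively, and margins at most $C\delta$. Proposition~\ref{pr:bounds}(i) gives $A\ge Q(w-1/N)/N$, and part (ii) gives $A-R(w)\le C\delta$. As $e^{-1.05}>1/3$, this proves (a).

We have $R(w')\ge R(w)$. Otherwise Proposition~\ref{pr:bounds}(iv) would give $R(w)\le w-\beta(w')\le3\varepsilon/N+C\delta$, contrary to (a).

Now take any $z\le w'$ with $R(z)\ge R(w)$. Let $b$ be a minimax bid of a type $v\in(0,z)$ with $R(v)<R(z)$. By Proposition~\ref{pr:bounds}(iv),
\[
A-C\delta\le R(z)\le A\Bigl(1-\frac{w-z}{w-b}\Bigr).
\]
Hence $w-b\ge A(w-z)/(C\delta)\ge d$, and $v$ drops out. Applying this observation first to $w'$ and then to the type $z$ in (b) proves (b).

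If all margins at depths in $[t,t+1]$ were at least $\varepsilon/N$, then \eqref{eq:D} would give $D\ge n^{-3/2+\varepsilon-o(1)}>\delta$. A type in this range with a smaller margin bids above $1-d$, so it is active. This proves (c).
\end{proof}

Set $\delta=2\delta_n$. For general policies let $\tau=1/2$. For public policies let $\tau=1$; in this case we may assume $\Delta\le2\delta_n$, since $\kappa<2$. Put $T=(\tau-\varepsilon)\log n$, and consider a bidder with $D\le\delta$.

There is an active type $z'$ of depth at least $T$. For $\tau=1/2$ this is Lemma~\ref{le:active}(c). Under a public policy, all bidders have the same sets of minimax bids. Suppose all types of depth at least $T$ drop out. With probability $n^{-1+\varepsilon+o(1)}$, the highest value has depth in $[T,T+1]$. The price is then at most $1-d$. This gives $\Delta\ge n^{-3/2+\varepsilon-o(1)}$, a contradiction.

Let $z$ be an active type of depth $t\in[3\varepsilon,1/\varepsilon]$. By Lemma~\ref{le:active}(b) and Proposition~\ref{pr:bounds}(iii),
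\[
R(w)\le R(z)\le R(z')\le\bar V(z)\bigl(1-\sqrt{z-z'}\bigr).
\]
Proposition~\ref{pr:bounds}(ii) and Lemma~\ref{le:active}(a) then give
\[
s(z)\bar H(\beta(z))\ge\bar V(z)\sqrt{z-z'}\ge R(w)\sqrt{z-z'}\ge(1-o(1))A\sqrt{T/N}.
\]
Since $\bar H(\beta(z))\le\min\{1,A/(w-z)\}$, we obtain
\[
s(z)\ge(1-o(1))\sqrt{\tau-\varepsilon}\;\delta_n\max\{e^{-1-\varepsilon},t-\varepsilon\}.
\]
Types in this range that drop out have margins of at least $d/2$, so they satisfy the same bound. The bound is $o(1/N)$. Hence \eqref{eq:D} yields
\[
\frac D{\delta_n}\ge(1-o(1))\sqrt{\tau-\varepsilon}\int_{3\varepsilon}^{1/\varepsilon}e^{-t-\varepsilon}\max\{e^{-1-\varepsilon},t-\varepsilon\}\,dt .
\]
The right-hand side is below 2, so the inequality also holds for bidders with $D>\delta$. Use \eqref{eq:avg}, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\liminf\Delta^\pub/\delta_n\ge\kappa$ and $\liminf\Delta^\all/\delta_n\ge\kappa/\sqrt2$. \qed

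\subsection{Proof of Theorem~\ref{th:large}: Upper Bounds}

Fix $\varepsilon\in(0,1/2)$ and $\tau>1/2$, and let $n$ be large. Put
\[
\rho=\frac1{eN},\qquad M=(1+2\varepsilon)\rho,\qquad c=1-\frac{\tau\log n}N,\qquad\sigma=\sqrt{1-c}.
\]
We need four consequences of \eqref{eq:depth}:
\begin{gather}
\max_v\,(1-v)Q(v)\sim\rho,\qquad\E\max\{\rho,1-v_{(1)}\}\sim\kappa/N,\label{eq:e1}\\
\max_{v\le c}\sqrt{1-v}\,Q(v)\le n^{-\frac12-\tau+o(1)},\qquad
\E\Bigl[\sqrt{1-v_{(1)}}\,\mathbf 1_{\{v_{(1)}\le c\}}\Bigr]\le n^{-\frac12-\tau+o(1)}.\label{eq:e2}
\end{gather}
In each case, apply \eqref{eq:depth} up to depth $(\tau+2)\log n$. Deeper types contribute at most $n^{-\tau-2+o(1)}$.

\paragraph{The bidding function.}
For $v\in[c,1]$, let $q(v)=\rho/\max\{\rho,1-v\}$ and
\begin{equation}\label{eq:top}
R(v)=M\bigl(1-\sigma-(v-c)\bigr),\qquad\gamma(v)=v-\frac{Mv-R(v)}{q(v)} .
\end{equation}
Set $\beta(v)=\gamma(v)$ for $v>c$. For $v\le c$, set $\beta(v)=1-\sqrt{1-v}$ and $R(v)=M\beta(v)$. Thus $R$ increases up to $R(c)=M(1-\sigma)$ and then decreases. Since $|2v-c-1|\le\sigma^2$ on $[c,1]$,
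\begin{equation}\label{eq:margin}
\begin{aligned}
v-\gamma(v)&=(1+2\varepsilon)(\sigma+2v-c-1)\max\{\rho,1-v\}\\
&=(1+2\varepsilon+o(1))\,\sigma\max\{\rho,1-v\}.
\end{aligned}
\end{equation}
This margin is $O(\sigma^3)=o(\rho)$ and has Lipschitz constant $O(\sigma)$. So $\gamma$ is strictly increasing, $\gamma(c)>1-\sigma$, and $\beta$ is strictly increasing.

Because $q>2M$, every $w\in[c,1]$ and $v<w$ satisfy
\begin{equation}\label{eq:up}
Mv-(v-\gamma(w))q(w)=R(w)+(w-v)(q(w)-M)>R(w)+M(w-v)\ge R(v).
\end{equation}

\paragraph{The decoys.}
Choose $c=w_0<\dots<w_J=1-\rho$ with $q(w_{j+1})\le(1+\varepsilon)q(w_j)$. Let $S$ equal $q(w_{j+1})$ on $[\gamma(w_j),\gamma(w_{j+1}))$ and 1 from $\gamma(w_J)$ on. We use three families of decoys, which we describe by the values of $W^\alpha$.
\begin{enumerate}
\item[(A)] For $x\in(0,1-\sigma)$: zero on $[0,x)$, $M/(1-x)$ on $[x,\gamma(c))$, and $S$ from $\gamma(c)$ on.
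\item[(B)] For $w\in(c,1-\rho)$: $M$ on $[0,\gamma(c))$, $\min\{S,q(w)\}$ on $[\gamma(c),\gamma(w))$, and $S$ from $\gamma(w)$ on.
\item[(C)] For $w\in(c,1)$: $R(w)/\gamma(w)$ on $[0,\gamma(w))$, and $S$ from $\gamma(w)$ on.
\end{enumerate}
These functions are nondecreasing because $R(w)/\gamma(w)\le M\le M/\sigma<q(c)$. The parameters range over countable dense sets. We take the sets for (B) and (C) disjoint from each other and from the grid. The labels are $x$ in (A) and $\gamma(w)$ in (B) and (C). All other atoms lie in the finite set $\{0,\gamma(w_0),\dots,\gamma(w_J)\}$.

\paragraph{Admissibility.}
By \eqref{eq:margin}, $(1-x)S(x)\le(1+\varepsilon)(1+O(\sigma))\rho\le M$. Hence every decoy satisfies
\begin{equation}\label{eq:env}
W(x)^\alpha\le\frac M{1-x}\quad\text{for all }x<1,\qquad\text{and therefore}\qquad V_W(v)\le Mv .
\end{equation}

Let $v\le c$ and $b=\beta(v)$, so that $(v-b)/(1-b)=b$. For $b\le x\le v$, \eqref{eq:env} gives $(v-x)W(x)^\alpha\le Mb$. For $x<b$, it gives
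\[
(v-x)W(x)^\alpha-(v-b)W(b-)^\alpha\le(b-x)W(x)^\alpha\le Mb .
\]
So \eqref{eq:env} alone implies \eqref{eq:adm} for these types.

Let $v>c$. If $W(\gamma(v)-)^\alpha\ge q(v)$, then \eqref{eq:adm} follows from \eqref{eq:top} and \eqref{eq:env}. This covers all decoys except those of family (C) with $w\ge v$. For these, let $p=R(w)/\gamma(w)$. Then $V_W(v)\le\max\{pv,v-\gamma(v)\}$, so the left-hand side of \eqref{eq:adm} is at most $\max\{p\gamma(v),v-\gamma(v)\}$. The first term is at most $R(w)\le R(v)$, and the second is $o(\rho)$. So all decoys are admissible.

Finally, any distribution with $V_W(1)\le(1+\varepsilon)\rho$ is admissible. It satisfies \eqref{eq:env}, and $V_W(v)\le(1+\varepsilon)\rho\le R(v)$ for $v>c$.

\paragraph{Deviations.}
We verify \eqref{eq:deter} using only the decoys. Family (B) has $V_W(v)=Mv$. It gives a bid $b>v$ a loss of at least $Mb>R(v)$. So let $b\le v$ and $b\ne\beta(v)$. There are three cases.

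First, let $b<\gamma(c)$. Family (B) gives a loss of at least $Mb$. If $b<1-\sigma$, family (A) with $x\downarrow b$ gives a maximal loss of at least $M(v-b)/(1-b)$. For $v\le c$, the first bound exceeds $R(v)$ if $b>\beta(v)$, and the second does if $b<\beta(v)$. For $v>c$, the first bound is at least $R(c)>R(v)$ if $b\ge1-\sigma$, and the second is if $b<1-\sigma$.

Second, let $b=\gamma(w)$ with $w\in[c,1]$. If $w<v$, family (C) with parameter decreasing to $w$ gives a maximal loss of at least $R(w)>R(v)$. If $w=v$, then $v=c$, and the same family gives at least $R(c)$. If $w>v$, use family (B), with parameter decreasing to $w$ if $w<1-\rho$ and with any parameter otherwise. It gives at least $Mv-(v-\gamma(w))q(w)$, which exceeds $R(v)$ by \eqref{eq:up}.

Third, let $b>\gamma(1)$. Family (B) gives at least $Mv-(v-b)>Mv-(v-\gamma(1))$. This is at least $R(v)$ by \eqref{eq:top} and \eqref{eq:up}.

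Thus \eqref{eq:deter} holds, and it is strict for all $v\ne c$. By Proposition~\ref{pr:impl}, a finite list of statistics makes $\beta$ a minimax strategy whenever the range is $[0,u]$ with $u\ge\gamma(1)$, the true price distribution is atomless, and
\begin{equation}\label{eq:truth}
V_{\Ws}(1)<(1+\varepsilon)\rho .
\end{equation}

\paragraph{Public disclosure.}
Let every bidder use $\beta$ with $\tau=1+\varepsilon$. Then
\[
V_{\Ws}(1)=\sup_v\,(1-\beta(v))Q(v)=(1+o(1))\rho
\]
by \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:margin}. So \eqref{eq:truth} holds, and $\beta$ is a separating equilibrium. The same estimates give
\[
\Delta\le(1+2\varepsilon+o(1))\frac{\sigma\kappa}N+n^{-\frac32-\varepsilon+o(1)}
=\bigl((1+2\varepsilon)\sqrt{1+\varepsilon}\,\kappa+o(1)\bigr)\delta_n .
\]

\paragraph{Bidder-specific disclosure.}
Let $\lceil\varepsilon n\rceil$ bidders use the construction with $\tau_2=2/\varepsilon$, and let the others use it with $\tau_1=\frac12+\varepsilon$. Denote the cutoffs by $c_2<c_1$. Every bidder bids at least $1-\sqrt{1-v}$ if $v\le c_1$, and $v-o(\rho)$ otherwise. So \eqref{eq:e1} and \eqref{eq:e2} again give $V_{\Ws}(1)\le(1+o(1))\rho$, and the profile is an equilibrium.

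Consider the event that the bidder with the highest value is above her own cutoff. Her identity is uniform and independent of $v_{(1)}$. By \eqref{eq:e1} and \eqref{eq:margin}, this event contributes at most
\[
\Bigl((1+2\varepsilon)\bigl(\sqrt{1/2+\varepsilon}+\sqrt{2\varepsilon}\bigr)\kappa+o(1)\Bigr)\delta_n
\]
to the shortfall. Otherwise $v_{(1)}\le c_1$, which has probability $n^{-1/2-\varepsilon+o(1)}$. The price is then still $1-O(\log n/n)$ unless all $\lceil\varepsilon n\rceil$ bidders have values at most $c_2$. That event has probability $n^{-2+o(1)}$. These cases contribute $o(\delta_n)$.

Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:one}}

The following decomposition is standard \citep[cf.][]{W}.

\begin{lemma}\label{le:two}
With one statistic, every consistent distribution is a mixture of consistent distributions with at most two support points.
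\end{lemma}
\begin{proof}
Subtract a constant so that the mean of $\varphi$ is zero. Point masses on $\{\varphi=0\}$ are consistent. For $\varphi(x)>0>\varphi(y)$, let $W_{x,y}$ put mass $|\varphi(y)|/(\varphi(x)+|\varphi(y)|)$ on $x$ and the rest on $y$. This distribution is consistent. If a consistent $W$ gives positive mass to $\{\varphi\ne0\}$, its restriction to this set equals
\[
\frac1{\int\max\{\varphi,0\}\,dW}\iint_{\varphi(x)>0>\varphi(y)}W_{x,y}\,\bigl(\varphi(x)+|\varphi(y)|\bigr)\,dW(x)\,dW(y).\qedhere
\]
\end{proof}

\paragraph{Part (a): the statistic.}
Let $c=1-2\log n/N$, $\sigma=\sqrt{1-c}$ and $M=2\sigma^2$. Define $R$ and $\gamma$ on $[c,1]$ by \eqref{eq:top} with $q\equiv1$, and put $u=\gamma(1)$. For large $n$, $\gamma$ is strictly increasing, $0<v-\gamma(v)=O(M\sigma)$, and $1-\sigma<1-M<\gamma(c)$.

Fix $y_0\in(1-M,\gamma(c))$. Define a function $a$ on $[y_0,u]$ by $a(y_0)=My_0$, by $a(\gamma(w))=R(w)$ for $w\in[c,1]$, and by linear interpolation on $[y_0,\gamma(c)]$. It is continuous and decreasing, and $M(1-2\sigma)\le a(y)/y\le M$.

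For a constant $k\ge0$ chosen below, let
\[
\varphi(x)=\Bigl(\frac{1-x}M\Bigr)^{1/\alpha}-1+kx\max\{1-\sigma-x,0\}\qquad\text{for }x\in[0,1-M].
\]
On $[1-M,y_0]$, let $\varphi$ fall linearly from 0 to $-1$. For $x<1-M<y$, write
\[
p(x,y)=\Bigl(\frac{|\varphi(y)|}{\varphi(x)+|\varphi(y)|}\Bigr)^\alpha .
\]
On $[y_0,u]$, define $\varphi(y)<0$ by $p(0,y)=a(y)/y$. This agrees with $\varphi(y_0)=-1$. The bounds on $a(y)/y$ give $1-o(1)\le|\varphi(y)|\le1$ on this interval. Let $\varphi$ be constant above $u$. Then $\varphi$ is continuous.

The function $P(x)=p(x,y_0)$ satisfies $p(x,y)\le P(x)\le M/(1-x)$. The last inequality is an equality at $x=0$ and at $x=1-\sigma$.

\paragraph{Part (a): the bids and the mean.}
Let $\beta(v)=\gamma(v)$ for $v>c$. For $v\le c$, let $\beta(v)$ be the solution $b\in[0,1-\sigma]$ of
\begin{equation}\label{eq:low}
Mb=\max_{b\le x\le1-\sigma}(v-x)P(x),
\end{equation}
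and put $R(v)=M\beta(v)$. The right-hand side is continuous, nonincreasing in $b$, and strictly increasing in $v$. It is nonnegative at $b=0$ and at most $M(1-\sigma)$ at $b=1-\sigma$. So the solution exists, is unique, is continuous in $(v,k)$, and is strictly increasing in $v$. It satisfies $\beta(0)=0$, $\beta(c)=1-\sigma$, and
\begin{equation}\label{eq:sand}
\frac{v-1+\sigma}\sigma\le\beta(v)\le1-\sqrt{1-v}.
\end{equation}
The lower bound comes from $x=1-\sigma$, and the upper bound from $P(x)\le M/(1-x)$. As $R(v)\le R(c)$ for $v\le c$, inequality \eqref{eq:up} remains valid.

The mean $\E\varphi(\beta(v_{(1)}))$ is continuous in $k$. It is negative at $k=0$, because then $\varphi\le M^{-1/\alpha}=n^{1+o(1)}$, while $v_{(1)}\le c$ has probability $n^{-2+o(1)}$. By \eqref{eq:sand}, the types in $[1-\sigma/2,1-4\sigma^2]$ bid in $[1/2,1-2\sigma]$, where $\varphi\ge k\sigma/2$. So the mean tends to infinity with $k$. Choose $k$ so that the mean is zero.

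\paragraph{Part (a): admissibility.}
By Lemmas~\ref{le:mix} and~\ref{le:two}, it suffices to check the point mass at $1-M$ and the distributions $W_{x,y}$ with $x<1-M<y\le u$. All of them satisfy \eqref{eq:env}. If $V_W(v)$ is positive, it equals $(v-x')W(x')^\alpha$ for an atom $x'<v$.

Let $v\le c$ and $b=\beta(v)$. If $x'<b$, the left-hand side of \eqref{eq:adm} is at most $(b-x')W(x')^\alpha\le Mb$. If $b\le x'\le1-\sigma$, it is at most $(v-x')P(x')\le Mb$ by \eqref{eq:low}. If $x'>1-\sigma$, it is at most $M(v-x')/(1-x')\le M(v-1+\sigma)/\sigma\le Mb$.

Let $v>c$. If $W(\gamma(v)-)=1$, then \eqref{eq:adm} follows from \eqref{eq:top} and \eqref{eq:env}. Otherwise $W=W_{x,y}$ with $y=\gamma(w)$ and $w\ge v$. The left-hand side of \eqref{eq:adm} is then at most $\max\{(y-x)p(x,y),v-\gamma(v)\}$. The second term is $O(M\sigma)$ and hence below $R(v)$. Since $R(w)\le R(v)$, it remains to show that $(y-x)p(x,y)\le R(w)$.

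The probability $p(x,y)$ is largest when $k=0$, so consider this case. With $r=M/(1-x)\in[M,1]$ and $B=|\varphi(y)|\le1$, the inequality reads
\[
B^\alpha\bigl(M-(1-y)r\bigr)\le R(w)\bigl(1-(1-B)r^{1/\alpha}\bigr)^\alpha .
\]
The left-hand side is affine in $r$ and the right-hand side is concave, so we check the endpoints. At $r=M$, equality holds by the definition of $\varphi(y)$. At $r=1$, we need $M-(1-y)\le R(w)=Mw-(w-y)$. This is $M(1-w)\le1-w$, which is true.

\paragraph{Part (a): deviations.}
We show that every bid $b$ has maximal loss at least $R(v)$. The distribution $W_{0,y_0}$ has $V_W(v)=Mv\ge R(v)$, which settles $b>v$. Let $b\le v$, and put $v^-=\min\{v,c\}$ and $v^+=\max\{v,c\}$. Both $R(v^-)$ and $R(v^+)$ are at least $R(v)$.
\begin{itemize}
\item If $b<\beta(v^-)$, let $x$ attain the maximum in \eqref{eq:low} for type $v^-$. Under $W_{x,y_0}$, the bid never wins, and its loss is at least $(v-x)P(x)\ge R(v^-)$.
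\item If $\beta(v^-)\le b<y_0$, then $W_{0,y_0}$ gives a loss of at least $Mb\ge R(v^-)$.
\item If $y_0\le b<\gamma(v^+)$, then $W_{0,y}$ with $y\downarrow b$ gives a maximal loss of at least $a(b)\ge R(v^+)$.
\item If $b\ge\gamma(v^+)$, then $W_{0,y_0}$ gives a loss of at least $Mv-(v-\gamma(v^+))$. This is at least $R(v)$ by \eqref{eq:top} and \eqref{eq:up}.
\end{itemize}
So $\beta$ is a separating equilibrium. Its shortfall is at most $O(M\sigma)+F(c)^n=O((\log n/n)^{3/2})$.

\paragraph{Part (b).}
We may assume $\Delta\le(\log n/n)^{3/2}$. By Theorem~\ref{th:large}, $\Delta\ge n^{-3/2}$ for large $n$. Let $\varepsilon=1/20$ and $\delta=\Delta$. By \eqref{eq:avg}, some bidder has $D\le\delta$, and we apply Lemma~\ref{le:active} to her.

Put $T=(\log n)/8$ and $\eta=T/N$. By part (c) of the lemma, there are active types $z$ and $z'$ with depths in $[T+1,T+2]$ and $[2T+2,2T+3]$ and margins below $\varepsilon/N$. Then $w-z\ge\eta$ and $z-z'\ge\eta$, and
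\[
s(z)<R(w)\le R(z)\le R(z')\le\bar V(z)(1-\sqrt\eta).
\]
In particular, $\bar V(z)>(1+\sqrt\eta)R(z)$. So there are a consistent $W$ and a bid $x$ such that $p=W(x)^\alpha$ satisfies
\[
(z-x)p>(1+\sqrt\eta)R(z).
\]
By Lemma~\ref{le:two}, we may take $W$ to have at most two support points. One of them lies in $[0,x]$. Also $x<\beta(z)$, because $z-x>R(z)>s(z)$.

Suppose the other point lies in $(x,\beta(z)]$. Then $W(z)=1$, so $A\ge w-z\ge\eta$. Proposition~\ref{pr:bounds}(iii) gives $R(w)\le R(z)\le A(1-\sqrt\eta)$. Hence $A-R(w)\ge\eta^{3/2}$.

Otherwise $H_W(\beta(z))=p$, and so $(z-x)p-s(z)p\le R(z)$. Then $s(z)p\ge\sqrt\eta\,R(z)$, which implies $p\ge\sqrt\eta$. Hence $A\ge(w-x)p\ge R(z)+\eta p\ge R(w)+\eta^{3/2}$.

In both cases, Lemma~\ref{le:active}(a) gives $C\Delta\ge A-R(w)\ge\eta^{3/2}$.

\paragraph{Part (c).}
Fix a bidder and a type $v>0$ whose bid $b$ is below $u$. Let $W$ be consistent, and let $x<b$ with $W(x)>0$. On $(x,b]$, the monotone statistic lies between $\varphi(x)$ and $\varphi(u)$. So we can move the mass in $(x,b]$ to the points $x$ and $u$ without changing the mean. Under the resulting consistent distribution, the loss of $b$ is at least $(b-x)W(x)^\alpha$. Hence $(b-x)\bar H(x)\le R(v)$ for all $x\le b$.

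Suppose $R(v)>v-b$. Then $b>0$. For a slightly lower bid $b'$, the terms \eqref{eq:term} with $x>b'$ are at most $v-b'<R(v)$. Those with $x\le b'$ are at most $(b'-x)\bar H(x)\le(b'/b)R(v)$. This contradicts the optimality of $b$. So $R(v)\le s(v)$, and Proposition~\ref{pr:bounds}(ii) gives $s(v)\ge\bar V(v)/2$.

At depths up to 1, Proposition~\ref{pr:bounds}(i) gives $\bar V(v)\ge(e^{-2}-o(1))/N$. So these types have margins of at least $1/(20N)$ unless they bid $u$. The types that bid $u$ with a smaller margin lie in a depth interval of length $1/20$. Now \eqref{eq:D} with $\varepsilon=1/20$ bounds every $D_i$ from below by a positive constant times $1/N$, and \eqref{eq:avg} completes the proof. \qed

\end{document}
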